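\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=2.4cm]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{oss}[thm]{Remark}
\newtheorem{ex}[thm]{Example}
\newcommand{\G}{\mathcal G}
\newcommand{\V}{\mathcal V}
\newcommand{\Nb}{\mathcal N}
\newcommand{\Te}{\mathcal T}
\newcommand{\Ch}{\mathcal C}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}

\title{Which digraphs guarantee consensus under decaying persistent excitation? A complexity transition at the exponent $2/3$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study first- and second-order alignment models on a digraph, with bounded time delays and with communication weights whose integrals over windows of fixed length may decay like $t^{-\beta}$. For $\beta=0$, consensus holds for all admissible weights exactly when the digraph is rooted. We ask which graph condition takes the place of rootedness when $\beta>0$.

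For the first-order Hegselmann--Krause type model and $2/3<\beta\le1$, we give an explicit necessary and sufficient condition, independent of $\beta$ and checkable in polynomial time. For every fixed $0<\beta\le2/3$, we prove that deciding whether a digraph guarantees consensus is PSPACE-hard, even among strongly connected digraphs. The same dichotomy holds for Cucker--Smale flocking, provided that $\beta\in(0,1)$ is neither $2/3$ nor the reciprocal of an integer, and that the decay exponent of the influence function is small enough in terms of $\beta$.
\end{abstract}

\section{Introduction}

Alignment models describe groups of agents, each of which moves its state towards the states of the agents it hears. The standard examples are the opinion model of Hegselmann and Krause \cite{HK} and the flocking model of Cucker and Smale \cite{CS}. In both cases one wants to know how much communication is needed for the group to agree.

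In applications, information arrives late and travels only along the arcs of a digraph. For the delayed Cucker--Smale model on a rooted digraph, flocking was proved in \cite{DHK} under a condition involving the depth of a spanning tree. For hierarchical and for scrambling networks, flocking conditions that do not involve the depth are available \cite{Shen,Cotil}.

Links may also fail. Failures are usually controlled by a Persistence Excitation Condition: on each time window of fixed length, the weight of each arc has integral bounded below by a positive constant \cite{BF,ABR1,ABR2,CCP1}. Under this condition the first-order problem has a complete answer, which goes back to Moreau \cite{Moreau}: consensus is guaranteed if and only if the digraph is rooted. Ancona, Bentaibi and Rossi \cite{ABR1} raise the problem of finding the minimal level of service that still ensures consensus or flocking.

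Recently, Cicolani, Continelli and Pignotti \cite{CCP2} allowed the lower bound to decay like $t^{-\beta}$. If every agent is within distance $\gamma_r$ of a root, they obtain consensus for $\beta\gamma_r\le1$. For influence functions bounded below by $(1+r)^{-\eta}$, they obtain flocking for $(\beta+\eta)\gamma_r<1$. These conditions are sufficient only.

Our aim is to find out what becomes of the equivalence between consensus and rootedness when the excitation decays. Say that a digraph \emph{guarantees consensus at exponent $\beta$} if consensus holds for all admissible weights, delays, influence functions and initial data. No digraph with at least two vertices does so for $\beta>1$. For the remaining exponents we prove the following.
\begin{itemize}
\item If $2/3<\beta\le1$, there is an exact criterion (Theorem \ref{criterion}). Call a vertex internal if all its in-neighbors lie in its own strong component. Then consensus is guaranteed if and only if the closed in-neighborhoods of any two internal vertices meet.
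\item If $0<\beta\le2/3$, deciding whether a digraph guarantees consensus is PSPACE-hard (Theorem \ref{hard}). Unless $\mathrm P=\mathrm{PSPACE}$, no condition that can be checked in polynomial time is both necessary and sufficient.
\end{itemize}
Thus a polynomial decay of the excitation, however slow, turns a connectivity test into a PSPACE-hard problem. The reason is that on certain digraphs a disagreement can survive only if the agents keep carrying out a prescribed computation correctly. For $1/2<\beta\le2/3$ our hard digraphs have $\gamma_r=2$, so on them the hardness begins exactly where the condition of \cite{CCP2} ends.

We then turn to the Cucker--Smale model (Theorem \ref{flock}). On the digraphs satisfying our criterion, flocking holds whenever $\beta+\eta<1$, whatever the depth. For small $\eta$ the whole dichotomy carries over, at every $\beta\in(0,1)$ other than $2/3$ and the reciprocals of integers.

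The closest complexity result we know is due to Blondel and Olshevsky \cite{BO}. They characterize the finite sets of stochastic matrices all of whose products reach consensus, by means of two families of sets that avoid each other, and they prove that this property is NP-hard to decide. For matrices with positive diagonals their problem reduces to rootedness \cite[Examples 4 and 5]{BO}. In our problem every agent has inertia, the input is one unweighted digraph, and the difficulty comes from the decay. PSPACE-completeness is also known for the convergence of majority dynamics with binary opinions \cite{CLPT}; our hardness result holds already for linear averaging.

We borrow several ideas. The sufficiency half of the criterion combines Hajnal's scrambling argument \cite{Hajnal} with an induction over hierarchical levels, as in \cite{Shen}. The necessity half uses a lemma of Nehaniv and Rhodes on reversing an arc of a directed cycle \cite[Lemma 4]{HNP}. Keeping track of powers of a small rate is customary for Markov chains with rare transitions \cite{Tsi}, and examples in which a growing imbalance of the weights prevents consensus appear in \cite{MG}.

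Section \ref{prelim} contains the definitions and the PSPACE-hard problem from which we reduce. Section \ref{first} treats the first-order model, and Section \ref{second} the second-order one.

\section{Preliminary notions}\label{prelim}

\begin{defn}
Let $\G=(\V,\mathcal E)$ be a digraph without self-loops, with $N\ge2$ vertices. If $(j,i)\in\mathcal E$, we write $j\to i$ and say that $i$ \emph{listens to} $j$. The set of such $j$ is $\Nb_i$. We denote by $\operatorname{dist}(j,i)$ the length of a shortest directed path from $j$ to $i$, and put
\[
B_m(i):=\{j\in\V:\operatorname{dist}(j,i)\le m\}.
\]
In particular, $B_1(i)=\{i\}\cup\Nb_i$. A nonempty set $U\subset\V$ is \emph{closed} if $\Nb_i\subset U$ for all $i\in U$. The digraph is \emph{rooted} at $r$ if $\gamma_r:=\max_i\operatorname{dist}(r,i)$ is finite.
\end{defn}

\begin{defn}[Condition (S)]
A vertex $i$ is \emph{internal} if $\Nb_i$ is contained in the strongly connected component of $i$. We say that $\G$ satisfies (S) if $B_1(i)\cap B_1(j)\neq\emptyset$ for all internal vertices $i,j$.
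\end{defn}

\begin{ex}
A rooted acyclic digraph satisfies (S), because the root is its only internal vertex. So does every digraph with $\gamma_r=1$. A directed cycle with at least four vertices does not. Clearly (S) can be tested in polynomial time.
\end{ex}

\begin{defn}[Generalized Persistence Excitation Condition, \cite{CCP2}]
Let $\beta\ge0$. Measurable weights $\alpha_{ij}:[0,\infty)\to[0,1]$ are \emph{$\beta$-admissible} if there are $T,\tilde\alpha>0$ with
\begin{equation}\label{PE}
\int_t^{t+T}\alpha_{ij}(s)\,ds\ge\frac{\tilde\alpha}{(1+t)^\beta}\qquad\text{for all }t\ge0,\ i\in\V,\ j\in\Nb_i.
\end{equation}
\end{defn}

Hardness always refers to polynomial-time many-one reductions. We start from a standard form of succinct reachability; see \cite{AB} for background.

\begin{defn}
Let $\Phi(X,X')$ be a formula in conjunctive normal form, with $X,X'\in\{0,1\}^n$. A \emph{run} of length $m$ is a sequence of words $X_0,\dots,X_m$ such that all $\Phi(X_l,X_{l+1})$ are true. An \emph{instance} is a triple $(\Phi,X_{\rm in},X_{\rm fin})$ such that no run of $\Phi$ repeats a word. It is \emph{positive} if some run of even length $m\ge2$ leads from $X_{\rm in}$ to $X_{\rm fin}$, and \emph{negative} otherwise.
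\end{defn}

\begin{lem}\label{source}
For every language in $\mathrm{PSPACE}$ there is a polynomial-time map sending its members to positive instances and all other strings to negative instances.
\end{lem}

\begin{proof}
Take a deterministic polynomial-space machine for the language, with a unique accepting configuration in which it stays forever. Encode configurations by words of polynomial length so that each bit of the next configuration is a function of boundedly many present bits. Append a counter $c_0,\dots,c_{q-1}$, where $q\ge2$ is polynomial and $2^q-2$ exceeds the running time.

Let $\Phi$ say that the configuration advances by one step and that the counter increases by one without overflow. Each condition $c_i'=c_i\oplus(c_0\wedge\dots\wedge c_{i-1})$ takes $O(q)$ clauses, so $\Phi$ has polynomial size. The counter prevents repetitions. Take for $X_{\rm in}$ the initial configuration with counter $0$, and for $X_{\rm fin}$ the accepting one with counter $2^q-2$.
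\end{proof}

\section{The first-order alignment model}\label{first}

As in \cite{CCP2}, the states $x_i(t)\in\R^d$ obey
\begin{equation}\label{model}
\dot x_i(t)=\sum_{j\in\Nb_i}b_{ij}(t)\big(x_j(t-\tau_{ij}(t))-x_i(t)\big),\qquad t>0,\ i\in\V,
\end{equation}
with rates
\begin{equation}\label{rates}
b_{ij}(t)=\frac{\alpha_{ij}(t)}{N-1}\,\psi\big(x_i(t),x_j(t-\tau_{ij}(t))\big).
\end{equation}
The influence function $\psi$ is positive, bounded and continuous, and $K:=\|\psi\|_\infty$. The delays are continuous, with $0\le\tau_{ij}\le\tau$ for some $\tau>0$. The initial data are continuous on $[-\tau,0]$.

\begin{defn}[Consensus]
A solution \emph{converges to consensus} if $\max_{i,j}|x_i(t)-x_j(t)|\to0$ as $t\to\infty$. The digraph $\G$ \emph{guarantees consensus at exponent $\beta$} if every solution does so, for all $d$, $\psi$ and delays as above and all $\beta$-admissible weights.
\end{defn}

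We can now state the two main results.

\begin{thm}\label{criterion}
If $\G$ satisfies {\rm(S)}, it guarantees consensus at every exponent $\beta\le1$. If it does not satisfy {\rm(S)}, it guarantees consensus at no exponent $\beta>2/3$.
\end{thm}

\begin{thm}\label{hard}
Fix $0<\beta\le2/3$. It is $\mathrm{PSPACE}$-hard to decide whether a given strongly connected digraph guarantees consensus at exponent $\beta$. If $1/2<\beta\le2/3$, this remains true for strongly connected digraphs having a root with $\gamma_r=2$.
\end{thm}

\begin{oss}
The solutions without consensus that we construct have zero delays, and they exist for every $d$ and every $\psi$. Hence both theorems also hold for the scalar linear system without delays.
\end{oss}

\begin{oss}\label{ends}
The other exponents are easy. For $\beta=0$, rootedness is sufficient \cite{CCP2}. It is necessary because a digraph without a root has two disjoint closed sets. For $\beta>1$, the weights $c(1+t)^{-\beta}$ with $c$ small move each agent by an arbitrarily small total amount, so no digraph guarantees consensus.
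\end{oss}

\subsection{Preliminary estimates}

Each coordinate of a solution solves the scalar linear system
\begin{equation}\label{lin}
\dot y_i(t)=\sum_{j\in\Nb_i}b_{ij}(t)\big(y_j(t-\tau_{ij}(t))-y_i(t)\big),\qquad b_{ij}\ge0,\quad b_i:=\sum_{j\in\Nb_i}b_{ij}\le K.
\end{equation}
For $0\le s\le t$, variation of constants gives
\begin{equation}\label{duh}
y_i(t)=e^{-\int_s^tb_i}\,y_i(s)+\int_s^te^{-\int_r^tb_i}\sum_{j\in\Nb_i}b_{ij}(r)\,y_j(r-\tau_{ij}(r))\,dr.
\end{equation}
If $U$ is closed, the maximum of $y$ over $U\times[t-\tau,t]$ is nonincreasing in $t$ and the minimum is nondecreasing. This is the usual maximum principle; see \cite[Lemmas 2.3 and 2.4]{CCP1}. We call their difference $D_U(t)$, and write $D:=D_\V$.

Put $h:=T+\tau$. For $\eps\in(0,1]$, the rates are \emph{$\eps$-exciting} on an interval if, for every arc, $b_{ij}$ has integral at least $\eps$ on each subinterval of length $T$.

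\begin{lem}\label{basic}
Let $U$ be closed, let $y\ge0$ on $U\times[t_0-\tau,t_0]$, and let the rates be $\eps$-exciting on $[t_0,t]$. Then, for $i\in U$,
\begin{align}
y_i(s)&\le e^{\int_s^tb_i}\,y_i(t)\le e^{K(t-s)}y_i(t)&&\text{if }t_0\le s\le t,\label{back}\\
y_j(t-h)&\le e^{Kh}\eps^{-1}y_i(t)&&\text{if }j\in B_1(i)\text{ and }t\ge t_0+h.\label{nbr}
\end{align}
\end{lem}

\begin{proof}
The solution stays nonnegative on $U$. Dropping the integral in \eqref{duh} gives \eqref{back}, and hence \eqref{nbr} for $j=i$. For $j\in\Nb_i$ and $r\in[t-T,t]$, \eqref{back} yields $e^{-K(t-r)}y_j(r-\tau_{ij}(r))\ge e^{-Kh}y_j(t-h)$. Insert this in \eqref{duh} with $s=t-T$.
\end{proof}

\begin{defn}
Let $\lambda\ge0$ and $\mu>0$. The digraph $\G$ has \emph{type $(\lambda,\mu)$} if there is a linear combination $W$ of the $D_U$, with nonnegative coefficients and a positive coefficient for $D$, with the following property. For all $K,T,\tau$ there are $C_0,c_0>0$ such that
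\[
W(t+C_0\eps^{-\lambda})\le(1-c_0\eps^\mu)W(t)
\]
for every solution of \eqref{lin} whose rates are $\eps$-exciting on $[t,t+C_0\eps^{-\lambda}]$.
\end{defn}

\begin{lem}\label{type}
Let $\G$ have type $(\lambda,\mu)$, and put $\kappa:=\lambda+\mu$. Suppose that $\int_t^{t+T}b_{ij}\ge c(1+t)^{-\beta'}$ for all arcs and all $t\ge0$, with $c>0$ and $\beta'\ge0$. If $\kappa\beta'\le1$, then $D(t)\to0$. If $\kappa\beta'<1$, then $D$ is also integrable. In particular, $\G$ guarantees consensus at every exponent $\beta\le1/\kappa$.
\end{lem}

\begin{proof}
For $t\ge1$, the rates are $\eps$-exciting on $[t,2t]$ with $\eps=c_1t^{-\beta'}$. Since $\lambda\beta'<1$, for large $t$ this interval contains at least $t\eps^\lambda/(2C_0)$ consecutive windows of length $C_0\eps^{-\lambda}$. As $W$ is nonincreasing,
\[
W(2t)\le\exp\big(-c_2t^{1-\kappa\beta'}\big)W(t).
\]
Hence $W\to0$. If $\kappa\beta'<1$, then eventually $W(2t)\le W(t)/4$, so $W$ is integrable. Finally, solutions of \eqref{model} are bounded, so $\psi$ has a positive lower bound along each of them and we may take $\beta'=\beta$.
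\end{proof}

\subsection{A sufficient condition for the failure of consensus}

We describe two camps of agents by a function $g:\V\to\R$. Roughly, $g(i)=m>0$ means that agent $i$ is within $\eps^m$ of the opinion of the upper camp, and $g(i)=-m$ means the same for the lower camp. We write $g_\pm:=\max\{\pm g,0\}$, and identify a sign $\sigma=\pm$ with $\pm1$.

\begin{defn}[Profiles]
A function $g:\V\to\R$ has \emph{slope $\theta$} if $g_\sigma(i)\le g_\sigma(j)+\theta$ for both signs and all arcs $j\to i$. A \emph{profile} is a function of slope $1$. A profile $g'$ is obtained from a profile $g$
\begin{itemize}
\item by \emph{lowering}, if $g'_\sigma\le g_\sigma$ for both signs;
\item by \emph{copying} along an arc $j\to i$, if $g'=g$ off $i$ and $g_\sigma(i)\le g'_\sigma(i)\le g_\sigma(j)$ for both signs.
\end{itemize}
We write $g\leadsto g'$ if finitely many such operations lead from $g$ to $g'$.

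A profile $g^0$ is \emph{renewable of height $H>0$} if $|g^0|\le H$ and there are a profile $g^1$ and vertices $u^+,u^-$ such that $g^0\leadsto g^1$, $g^0(u^\sigma)=g^1(u^\sigma)=\sigma H$, and $g^1(i)/g^0(i)>1$ at every other vertex where $g^0(i)\ne0$.
\end{defn}

Only the vertices where $|g|>1$ impose a constraint on their in-neighbors in a profile.

\begin{prop}\label{fail}
Suppose that $\G$ has a renewable profile of height $H$ and slope $\theta\in(0,1]$. Let $0<\beta\le1$ satisfy $\beta(H+1-\theta)>1$, and fix $\delta>0$ with $(\beta-2\delta)(H+1-\theta)>1$. For every large $t_0$ there are rates satisfying
\begin{equation}\label{raterange}
(t_0+t)^{-\beta}\le b_{ij}(t)\le4(t_0+t)^{-\delta},\qquad t\ge0,\ j\in\Nb_i,
\end{equation}
and a solution of \eqref{lin} without delays, with values in $[0,1]$, such that $\max_iy_i-\min_iy_i\ge1/2$ at all times. In particular, $\G$ does not guarantee consensus at exponent $\beta$.
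\end{prop}

\begin{proof}
We work on $[t_0,\infty)$ and shift time at the end. Time is divided into epochs $[t_n,t_{n+1}]$. In the $n$-th epoch put
\[
\eps:=t_n^{-\beta},\qquad\rho=\rho_n:=t_n^{2\delta-\beta}<1.
\]
First we wait for a time $\rho^{\theta-1}$, with all rates equal to $\eps$. Then we perform the operations leading from $g^0$ to $g^1$. A lowering takes no time. A copying along $j\to i$ takes time $t_n^{2\delta}=\rho/\eps$, during which $b_{ij}=\eps+t_n^{-\delta}$ and the other rates equal $\eps$. For large $t_0$ we have $t_n+1\le t_{n+1}\le2t_n$, which gives \eqref{raterange} and $\rho_{n+1}\ge\rho_n/2$.

Start with $y_i=1$ where $g^0(i)>0$, and $y_i=0$ elsewhere. We prove by induction that
\begin{equation}\label{inv}
|y_i(t_n)-y_{u^\sigma}(t_n)|\le\rho_n^{\,g^0_\sigma(i)}\qquad\text{for all }i,\sigma.
\end{equation}
This is clear for $n=0$. Assume it for $n$, fix $\sigma$, and put $e_i(t):=|y_i(t)-y_{u^\sigma}(t_n)|\le1$. Then $\dot e_i\le\sum_jb_{ij}(e_j-e_i)$ almost everywhere. If $g$ is the current profile and $f:=g_\sigma$, put
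\[
\|e\|_f:=\max_i\rho^{-f(i)}e_i.
\]
Initially $\|e\|_f\le1$. While we wait, $\frac d{dt}\|e\|_f\le N\eps\rho^{-\theta}\|e\|_f$, so the norm grows by a factor at most $e^N$. A lowering does not increase it.

Consider a copying along $j\to i$ which turns $f$ into $f'$. Since $f(i)\le f(j)$, we have $e_j\le e_i$ whenever $i$ attains the maximum in $\|e\|_f$. The additional rate therefore does not increase the norm, and $\frac d{dt}\|e\|_f\le N\eps\rho^{-1}\|e\|_f$. Again the growth factor is at most $e^N$. Let $E$ be the supremum of $\|e\|_f$ during the copying. At its end,
\[
e_i\le\exp(-t_n^\delta)+E\rho^{f(j)}+E\rho\sum_{l\in\Nb_i}\rho^{f(l)}\le(1+NE)\rho^{f'(i)}.
\]
Here we used $f'(i)\le f(j)$, $f'(i)\le f(l)+1$ and $\exp(-t_n^\delta)\le\rho^H$. Thus $\|e\|_{f'}\le1+NE$.

The number of operations is fixed. Hence, with $C$ independent of $n$ and $t_0$,
\begin{equation}\label{epoch}
|y_i(t_{n+1})-y_{u^\sigma}(t_n)|\le C\rho_n^{\,g^1_\sigma(i)}.
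\end{equation}
As $g^1_\sigma(i)\le H=g^1_\sigma(u^\sigma)$, it follows that $|y_i(t_{n+1})-y_{u^\sigma}(t_{n+1})|\le2C\rho_n^{\,g^1_\sigma(i)}$. If $i\neq u^\sigma$ and $g^0_\sigma(i)>0$, then $g^1_\sigma(i)>g^0_\sigma(i)$, and \eqref{inv} follows for $n+1$ when $t_0$ is large. For the other vertices it is trivial.

By \eqref{epoch}, the total variation of the sequence $y_{u^\sigma}(t_n)$ is at most
\[
C\sum_n\rho_n^H\le C\sum_n(t_{n+1}-t_n)\rho_n^{H+1-\theta}\le C'\int_{t_0}^\infty t^{-(\beta-2\delta)(H+1-\theta)}\,dt,
\]
which is below $1/4$ for large $t_0$. So $y_{u^+}(t_n)-y_{u^-}(t_n)\ge1/2$ for all $n$. The diameter is nonincreasing, and is therefore always at least $1/2$.

Finally, given $d$ and $\psi$, take a unit vector $\mathbf e$ and set $x_i:=y_i\mathbf e$ and $\alpha_{ij}:=(N-1)b_{ij}/\psi(x_i,x_j)$. By \eqref{raterange}, these weights are $\beta$-admissible for large $t_0$, and $x$ solves \eqref{model}.
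\end{proof}

The next lemma performs many copyings at once.

\begin{lem}\label{fill}
Let $g,g'$ be profiles with $g_\pm\le g'_\pm$. Suppose that, whenever $g_\sigma(i)<g'_\sigma(i)$, there is a path ending at $i$ along which $g'_\sigma\ge g'_\sigma(i)$, and at whose first vertex $g_\sigma\ge g'_\sigma(i)$. Then $g\leadsto g'$.
\end{lem}

\begin{proof}
Fix $\sigma$, and call $i$ deficient if $g_\sigma(i)<g'_\sigma(i)$. Choose a deficient $i$ with the least value $m:=g_\sigma(i)$. Let $l$ be the first vertex of its path with $g_\sigma(l)\le m$. Then $l$ is deficient, so $g_\sigma(l)=m$, and it has a predecessor $j$ on the path with $g_\sigma(j)>m$. Raise $g_\sigma(l)$ to $\min\{m+1,g_\sigma(j),g'_\sigma(l)\}$.

The result is a profile. Indeed, each in-neighbor of $l$ either is deficient and has $g_\sigma\ge m$, or has $g_\sigma=g'_\sigma\ge g'_\sigma(l)-1$. So we have performed a copying, and the hypotheses persist. The process ends, because all values produced are bounded and differ by integers from the original values of $g_\sigma$ or $g'_\sigma$.
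\end{proof}

\subsection{Proof of the consensus criterion}

\begin{proof}[Proof of Theorem \ref{criterion}]
Assume (S). We show that $\G$ has type $(0,1)$. Order the strong components $\V_1,\dots,\V_m$ so that the sets $U_l:=\V_1\cup\dots\cup\V_l$ are closed. All vertices of $\V_1$ are internal. No other vertex is, because internal vertices of different components have disjoint sets $B_1$. Hence $B_1(i)$ meets $U_{l-1}$ for every $i\in U_l$ and $l\ge2$.

Let the rates be $\eps$-exciting on $[t,t']$, where $t':=t+h+\tau$, and put $\Gamma:=\eps e^{-K(h+\tau)}$. Let $M_l$ and $m_l$ be the maximum and minimum of $y$ over $U_l\times[t-\tau,t]$. Lemma \ref{basic}, applied to $M_l-y$ and $y-m_l$, gives
\[
m_l+\Gamma(y_j(t)-m_l)\le y_i(s)\le M_l-\Gamma(M_l-y_j(t))
\]
for $i\in U_l$, $j\in B_1(i)$ and $s\in[t'-\tau,t']$. For $l=1$, by (S) we may use the same $j$ for any two vertices. For $l\ge2$, we may take $j\in U_{l-1}$. Therefore
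\[
D_{U_1}(t')\le(1-\Gamma)D_{U_1}(t),\qquad D_{U_l}(t')\le(1-\Gamma)D_{U_l}(t)+\Gamma D_{U_{l-1}}(t).
\]
Thus $W:=\sum_l2^{-l}D_{U_l}$ satisfies $W(t')\le(1-\Gamma/2)W(t)$. By Lemma \ref{type}, consensus is guaranteed for $\beta\le1$.

Now let $u^+,u^-$ be internal vertices with $B_1(u^+)\cap B_1(u^-)=\emptyset$. Let $g^0$ equal $\sigma$ at $u^\sigma$, $\sigma/2$ on $\Nb_{u^\sigma}$, and $0$ elsewhere. It has slope $1/2$. Every function with values in $[-1,1]$ is a profile. So, for any arc $j\to i$, we can overwrite $g(i)$ by $g(j)$, using a lowering and a copying.

If the arc lies on a directed cycle $i=i_1\to\dots\to i_m=j\to i_1$, we can also overwrite $g(j)$ by $g(i)$ and leave all other values unchanged. This is the argument of Nehaniv and Rhodes \cite[Lemma 4]{HNP}. Overwrite $i_m,i_{m-1},\dots,i_1$, in this order, each by its predecessor on the cycle. The values change as follows:
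\[
(a_1,\dots,a_{m-1},a_m)\longmapsto(a_{m-1},a_1,\dots,a_{m-2},a_{m-1}).
\]
After $m-1$ repetitions they are $(a_1,\dots,a_{m-1},a_1)$.

Every arc entering $u^\sigma$ lies on a cycle, since $u^\sigma$ is internal. We can therefore give the value $\sigma$ to all of $B_1(u^\sigma)$, for both signs. So $g^0$ is renewable of height $1$. Proposition \ref{fail} applies for $2/3<\beta\le1$, and Remark \ref{ends} covers $\beta>1$.
\end{proof}

\subsection{Proof of the hardness result}

Fix an instance $(\Phi,X_{\rm in},X_{\rm fin})$ and integers $k,L$ such that
\[
\text{either}\quad L\ge k\ge2,\qquad\text{or}\quad(k,L)=(2,0).
\]
We build a digraph $\G_{k,L}$. The idea comes from \eqref{nbr}: an agent that is much closer than $\eps^{k-1}$ to an extreme opinion forces its whole ball $B_{k-1}$ to be on its side. The two extreme opinions will have to travel in step along two clocks, and their balls will impose a sequence of demands on a memory. These demands can be met forever only if the instance is positive.

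\medskip\noindent\textbf{Relays.} A \emph{relay} is a vertex that listens to all other vertices. There are relays $q_0,q_1,q_*$, and further relays $w_{pp'}$ introduced below.

\medskip\noindent\textbf{Memory.} For $a\in\{0,1\}$ there are the following \emph{memory vertices}.
\begin{itemize}
\item \emph{Bank} $a$ consists of $2n$ \emph{cells}, one for each literal in $n$ variables, and a \emph{spare cell} $o_a$. Each of them listens exactly to $q_a$ and $q_*$.
\item The set $\Te_a$ contains one \emph{tester} for each clause of $\Phi(X,X')$. It listens to $o_0$, to $o_1$ and to the cells of the literals of the clause. Literals of $X$ are taken from bank $1-a$, and literals of $X'$ from bank $a$.
\item The set $\Ch_a$ contains one \emph{checker} for each of the $n$ variables. It listens to $q_a$, to $q_*$ and to the two cells of that variable in bank $a$.
\end{itemize}
Let $A$ be the set of cells of bank $0$ whose literals are true in $X_{\rm in}$. Let $Z$ be the set of cells of bank $0$ whose literals are false in $X_{\rm fin}$.

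\medskip\noindent\textbf{Clocks.} Let $\mathcal H$ be the directed cycle $1\to2\to\dots\to51+L\to1$, with the extra arc $48\to13$. Its vertices $1,\dots,51$ are called \emph{phases}. Two phases are \emph{close} if they are equal or joined by an arc in either direction. There is a relay $w_{pp'}$ for each ordered pair of phases that are not close.

For each sign $\sigma$, \emph{clock} $\sigma$ is a copy of $\mathcal H$ with vertices $(\sigma,p)$. These are \emph{active} if $p\le51$, and \emph{parking vertices} otherwise. Let $P$ consist of the first $L-k+1$ parking vertices of each clock, with $P:=\emptyset$ if $L=0$.

\medskip\noindent\textbf{Program.} A \emph{command} $Y^\sigma$ consists of a set $Y$ of vertices and a sign. We use the following $17$ commands, in this order:
\[
P^+,\ P^-,\ q_0^+,\ A^-,\quad
\underbrace{P^+,\ P^-,\ q_1^+,\ \Te_1^+,\ \Te_1^-,\ \Ch_0^-,\ \Ch_0^+,\ q_0^+,\ \Te_0^+,\ \Te_0^-,\ \Ch_1^-,\ \Ch_1^+}_{\text{the loop}},\quad Z^+.
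\]
The $m$-th command occupies the phases $3m-2,3m-1,3m$, so the loop occupies the phases $13,\dots,48$. Each phase $p$ has two sets of \emph{requirements}.
\begin{itemize}
\item $R_p^+$ consists of $o_0$, $o_1$, all relays $w_{pp'}$, and the set $Y$ if $p$ is the middle phase of a command $Y^+$.
\item $R_p^-$ consists of $q_*$, all relays $w_{p'p}$, the set $Y$ if $p$ is the middle phase of a command $Y^-$, and each $q_a$, $a\in\{0,1\}$, such that $p$ is not one of the three phases of a command $q_a^+$.
\end{itemize}
A middle phase is close only to the phases of its own command. It follows that
\begin{equation}\label{close}
R_p^+\cap R_{p'}^-=\emptyset\quad\Longleftrightarrow\quad p\text{ and }p'\text{ are close}.
\end{equation}

\noindent\textbf{Tails.} To each active vertex $(\sigma,p)=:(\sigma,p,0)$ attach \emph{tail vertices} $(\sigma,p,l)$, $1\le l\le k-2$. For $0\le l<k-2$, the vertices $(\sigma,p,l)$ and $(\sigma,p,l+1)$ listen to each other. Moreover, $(\sigma,p,k-2)$ listens to all of $R_p^\sigma$. When $k=2$, this means that $(\sigma,p)$ itself listens to $R^\sigma_p$. In all cases,
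\begin{equation}\label{ball}
R_p^\sigma\subset B_{k-1}((\sigma,p)).
\end{equation}

There are no other vertices or arcs. For fixed $k,L$, the digraph $\G_{k,L}$ is computable in polynomial time. It is strongly connected, since relays listen to everybody and every vertex is reachable from a relay. In $\G_{2,0}$ every vertex other than $q_*$ listens to $q_*$ or to $o_0$, and $q_*$ is a root with $\gamma_r=2$.

\begin{prop}\label{yes}
Let the instance be positive. If $L\ge k$, then $\G_{k,L}$ has a renewable profile of height $k$ and slope $k/L$. The digraph $\G_{2,0}$ has a renewable profile of slope $1$ and of any height $H\in(1,2)$.
\end{prop}

\begin{proof}
Let $X_0,\dots,X_{2m}$ be a run from $X_{\rm in}$ to $X_{\rm fin}$. Assume first that $L\ge k$. Put $g^0(\sigma,51+j):=\sigma kj/L$ for $1\le j\le L$, and $g^0:=0$ elsewhere. Let $u^\sigma:=(\sigma,51+L)$. A parking vertex listens only to its predecessor, so $g^0$ has slope $k/L$. It suffices to reach a profile equal to $\sigma k$ on all parking vertices of clock $\sigma$, for both signs.

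Say that \emph{clock $\sigma$ is at phase $p$} if $\sigma g$ takes the following values:
\begin{itemize}
\item $k-l$ at $(\sigma,p,l)$, and $k-1-l$ at $(\sigma,p',l)$ for the other phases $p'\le50$;
\item $1,\dots,k-1$, in this order, at the last $k-1$ parking vertices of clock $\sigma$;
\item $1$ on $R_p^\sigma$.
\end{itemize}
The vertices not covered by the first two items, for either clock, are called \emph{free}, and are kept in $[-1,1]$. They are the relays, the memory vertices, the set $P$, and the vertices $(\sigma,51,l)$ until phase $51$ is reached. If the clocks are at close phases, these conditions define a profile, whatever the values at the free vertices outside the two current sets of requirements. Such a vertex can therefore take the value $\sigma$ from any in-neighbor with $\sigma g\ge1$, after being lowered to $0$ if it has the opposite sign.

\emph{Starting the clocks.} A relay can take either value $\pm1$, as it listens to both clocks. Give the value $1$ to $q_0,q_1$ and copy it to $o_0,o_1$. Then give the value $\sigma$ to the relays in $R_1^\sigma$. By Lemma \ref{fill}, raise the vertices $(\sigma,p,l)$, $p\le50$, to their values for phase $1$. The required paths start at $u^\sigma$, follow the clock and then a tail. Finally, lower $\sigma g$ on the parking vertices to $0,\dots,0,1,\dots,k-1$, which is possible because $kj/L\ge j-L+k$. Both clocks are now at phase $1$.

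\emph{Advancing the clocks.} To move clock $\sigma$ along an arc $p\to p'$ between phases, first give the value $\sigma$ to $R_{p'}^\sigma$. If $p'=51$, also lower the vertices $(\sigma,51,l)$ to $0$. Then raise $\sigma g$ to $k-l$ at the vertices $(\sigma,p',l)$, by Lemma \ref{fill} with paths from $(\sigma,p)$, and lower it to $k-1-l$ at the vertices $(\sigma,p,l)$. We always move clock $+$ first and then clock $-$. By \eqref{close}, the new requirements never conflict with the current ones.

We lead both clocks from phase $1$ to phase $51$, passing $m$ times through the loop. Whenever both are at the middle phase of a command $q_a^+$, we have $g(q_a)=1$ and $g(q_*)=-1$, and we load the next word of the run into bank $a$. This means that the cells of true literals take $-1$ from $q_*$, while the cells of false literals and $o_a$ take $1$ from $q_a$. The cells are not changed at other times. All requirements can then be met:
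\begin{itemize}
\item Relays take their values from the clocks.
\item A tester takes $1$ from $o_0$. It takes $-1$ from the cell of a true literal of its clause, which exists because the banks hold consecutive words of the run in the appropriate order.
\item A checker takes $-1$ from $q_*$, and $1$ from the cell of its false literal.
\item The commands $A^-$ and $Z^+$ are satisfied when they are reached, since bank $0$ then holds $X_{\rm in}$ and $X_{\rm fin}$, respectively.
\item For $P^\sigma$, give the value $\sigma$ to the relays $w_{51,30}\in R^+_{51}$ and $w_{30,51}\in R^-_{51}$. Copy it through the tails to $(+,51)$ and $(-,51)$, and from there along $P$. All these vertices are free, and none is currently required to have the opposite sign.
\end{itemize}
When both clocks are at phase $51$, lower $P$ to $0$. By Lemma \ref{fill}, with paths from $(\sigma,51)$, raise $\sigma g$ to $k$ on all parking vertices of clock $\sigma$. This proves the first assertion.

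For $\G_{2,0}$, put $u^\sigma:=(\sigma,1)$. Let $g^0$ equal $\sigma H$ at $u^\sigma$, $\sigma(H-1)$ on $\Nb_{u^\sigma}$, and $0$ elsewhere. Now say that clock $\sigma$ is at phase $p$ if $\sigma g=H$ at $(\sigma,p)$, $\sigma g=1$ on the rest of that clock, and $H-1\le\sigma g\le1$ on $R_p^\sigma$. Copy the value $\sigma$ along the rest of clock $\sigma$ and to the relays in $R_1^\sigma$. Then advance as above, ending with the arc $51\to1$. Each spare cell rises from $H-1$ to $1$ at the first loading of its bank, before any tester needs it. At the end, $\sigma g=H$ at $u^\sigma$ and $\sigma g=1>H-1$ on $\Nb_{u^\sigma}$. So $g^0$ is renewable.
\end{proof}

For negative instances we must deal with arbitrary rates and delays. Given a solution $y$ of \eqref{lin}, call $i$ \emph{high} at time $t$ if $y_i(t)>1/2$, and \emph{low} if $y_i(t)<1/2$. Formula \eqref{duh} for $y-1/2$ gives the following principle, which also holds with ``high'' and ``low'' exchanged.
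\begin{itemize}
\item[(P)] If $i$ is low at time $s$ and none of its in-neighbors is high during $[s-\tau,t]$, then $i$ is low throughout $[s,t]$.
\end{itemize}

\begin{defn}[Plays]
A \emph{play} for a solution of \eqref{lin} on $\G_{k,L}$ is a pair of right-continuous, piecewise constant maps $u_{\rm hi},u_{\rm lo}$ from a subinterval of $[0,\infty)$ to $\V$, called \emph{tokens}, such that:
\begin{itemize}
\item the tokens jump along arcs and never at the same time, and two jumps of the same token are at least $2\tau$ apart;
\item at each time $t$, all of $B_{k-1}(u_{\rm hi}(t))$ is high and all of $B_{k-1}(u_{\rm lo}(t))$ is low.
\end{itemize}
\end{defn}

\begin{prop}\label{plays}
If the instance is negative, there is an integer $M$, depending only on $\G_{k,L}$, such that every play has fewer than $M$ jumps.
\end{prop}

\begin{proof}
The balls of the two tokens are disjoint. If $i$ is a relay, then $B_{k-1}(i)=\V$. The same is true of a tail vertex, because each $R_p^\sigma$ contains a relay. So the tokens occupy only memory and clock vertices, and their possible jumps are the following.
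\begin{itemize}
\item Within the memory, a token can only jump from a cell to a tester or a checker. Once it is on a clock vertex, it never returns to the memory.
\item From an active vertex, it can only jump along its own clock.
\item From a parking vertex, it can jump along its own clock or, if $k=2$, possibly to one of $(+,2)$, $(+,14)$, $(-,5)$, $(-,17)$.
\end{itemize}
For every $k$, we call these last four vertices the \emph{sweep vertices}. They correspond to the commands $P^\pm$, so their balls contain $P$.

\emph{Step 1: locked periods.} A \emph{locked period} is a maximal time interval in which both tokens are on active vertices. During such a period they are on different clocks, because $o_0\in R_p^+$ and $q_*\in R_p^-$ for all $p$. By \eqref{close} and \eqref{ball}, their phases are close. Replacing $y$ by $1-y$ if necessary, we may assume that $u_{\rm hi}$ is on clock $+$.

Even if directions are ignored, $\mathcal H$ has no cycle of length at most $3$. So, if both tokens are at phase $p$ and one jumps to a phase $p'$, the next jump within the period is that of the other token to $p'$. The tokens thus follow the same walk in $\mathcal H$, and meet at each phase before either proceeds to another phase.

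Consider only the commands that both tokens enter during the period. Such a command is \emph{executed} at a time $t$ when both are at its middle phase; we fix one such time for each passage. Each token has spent at least $2\tau$ in the first phase of the command. Hence
\begin{equation}\label{margin}
\text{both tokens are inside the command throughout }[t-2\tau,t].
\end{equation}

Suppose that $\Te_a^+$ and the following $\Te_a^-$ are executed at times $t<t'$. Each tester in $\Te_a$ is high at $t$ and low at $t'$. By (P), it has an in-neighbor that is low at some time in $[t-\tau,t']$. The spare cells are high throughout the period, so this is the cell of a literal of its clause. We say that this cell is \emph{used} at that time. We also say that the cells of $A$, which are then low, are used when $A^-$ is executed.

Similarly, suppose that $\Ch_a^-$ and the following $\Ch_a^+$ are executed at times $t<t'$. By (P), each variable has a cell in bank $a$ that is high at some time in $[t-\tau,t']$. Choose one such cell for each variable and declare its literal false. This defines a word, which we call a \emph{reading} of bank $a$. An execution of $Z^+$, at which the cells of $Z$ are high, counts as a reading of bank $0$ with result $X_{\rm fin}$.

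We claim that the literal of a used cell is true in the next reading of its bank. Let the cell belong to bank $a$ and be used at time $s$. In the program, no command $q_a^+$ occurs between the use and that reading. By \eqref{margin}, both $q_a$ and $q_*$ are therefore low from time $s-\tau$ until the reading is complete. By (P), the cell stays low from time $s$ until then. Again by \eqref{margin}, the times involved in the reading are later than $s$. So the literal is not declared false, which proves the claim.

The readings alternate between the banks. If a reading $X$ of bank $1-a$ is followed by a reading $X'$ of bank $a$, the preceding execution of $\Te_a^+,\Te_a^-$ has used a literal in every clause of $\Phi(X,X')$. By the claim, $\Phi(X,X')$ is true. Hence the readings made in consecutive complete passes through the loop form a run. If the passes follow an execution of $A^-$, the run begins with $X_{\rm in}$. If they are followed by an execution of $Z^+$, it extends to a run of even length ending with $X_{\rm fin}$.

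Since runs do not repeat words, there are at most $2^n$ consecutive complete passes. Since the instance is negative,
\begin{equation}\label{noacc}
\text{no locked period contains an execution of }A^-\text{ followed by one of }Z^+.
\end{equation}
In particular, $Z^+$ is executed at most once in a locked period. These facts bound the number of jumps in a locked period in terms of $n$.

\emph{Step 2: the tokens reach the clocks.} In total, at most four jumps start in the memory. The clock vertices other than $(\pm,19)$ induce an acyclic digraph. Hence a token that makes $2N$ jumps among clock vertices visits all of $(\sigma,19),\dots,(\sigma,48)$ for some $\sigma$. For either sign, the union of the corresponding sets $R_p^\sigma$ contains $q_0$, $q_1$ and all testers. Each memory vertex is a tester or listens to $q_0$ or $q_1$. So the other token cannot remain on one memory vertex during those $2N$ jumps. Consequently, only boundedly many jumps occur while some token is in the memory.

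\emph{Step 3: conclusion.} From now on both tokens are on clock vertices. If $L=0$, the rest of the play is one locked period, and we are done. Let $L\ge k$. The ball of every parking vertex meets $P$. So a token can be on a sweep vertex only during a locked period. Every cycle of clock vertices contains a sweep vertex, and hence an interval without locking has at most $2N$ jumps.

It remains to bound the number of locked periods. When one ends, a token has just jumped to a parking vertex, and the other is at phase $50$ or $51$. Until the next one begins, neither visits a sweep vertex, so the only phases they can occupy are $50,51,1,2,3,4$. The next locked period begins with a jump from a parking vertex to one of the phases $1,2,5,14,17$, and this phase must be close to that of the other token. Both phases are therefore at most $5$. If this second period ended before the play does, it would contain executions of $A^-$ and then of $Z^+$, contrary to \eqref{noacc}. So there are at most two locked periods.
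\end{proof}

We now show that slow contraction would produce a long play.

\begin{prop}\label{no}
If the instance is negative, then $\G_{k,L}$ has type $(1,k-1)$, and $\G_{2,0}$ has type $(1/2,1)$.
\end{prop}

\begin{proof}
We take $W=D$, and $\lambda=1$ or $\lambda=1/2$, respectively. By a time shift and an affine change of $y$, assume that $0\le y\le1$, that $D(0)=1$, and that the rates are $\eps$-exciting on $[0,t_f]$, where $t_f:=C_0\eps^{-\lambda}$. Suppose that $D(t_f)>1-c_0\eps^{k-1}$. We derive a contradiction for $c_0$ small and $C_0$ large, independently of $\eps$. Put
\[
Q:=1+K(3\tau+1),\qquad t_*:=3\tau+1+kh.
\]
By \eqref{back}, at time $t_f-\tau$ some vertex has $y_i\le e^{K\tau}c_0\eps^{k-1}$, and some vertex satisfies the same bound for $1-y_i$.

Starting from the first of these vertices, we construct a token $u_{\rm lo}$ backward in time. Suppose we have reached a vertex $i$ at a time $t>t_*$, with $y_i(t)\le\zeta$. If $\int_{t_*}^tb_i<1$, the token stays at $i$ on $[t_*,t)$ and we stop. Otherwise choose $s\ge t_*$ with $\int_s^tb_i=1$. By \eqref{duh}, there are $j\in\Nb_i$ and $r\in[s-\tau,t]$ with $y_j(r)\le e\zeta$. Choose any $t'\in[r-2\tau-1,r-2\tau]$. The token jumps from $j$ to $i$ at time $t'$, and stays at $i$ on $[t',t)$. We continue from $j$ and $t'$, unless $t'\le t_*$.

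By \eqref{back}, $y_j(t')\le e^Q\zeta$. In both cases,
\begin{equation}\label{stay}
\text{the integral of }b_i\text{ over the stay at }i\text{ is at most }Q,
\end{equation}
and hence $y_i\le e^Q\zeta$ during that stay. Construct $u_{\rm hi}$ in the same way from $1-y$, avoiding the finitely many jump times of $u_{\rm lo}$.

Let $J$ be any final subinterval of $[t_*,t_f-\tau)$ that contains at most $M$ jumps. For $t\in J$,
\begin{equation}\label{token}
y_{u_{\rm lo}(t)}(t)\le C_1c_0\eps^{k-1},\qquad1-y_{u_{\rm hi}(t)}(t)\le C_1c_0\eps^{k-1},
\end{equation}
where $C_1:=e^{(M+1)Q+K\tau}$. Apply \eqref{nbr} $k-1$ times. If $c_0$ is small, then for $t\in J$ we get
\begin{equation}\label{quarter}
y(t-(k-1)h)\le\tfrac14\ \text{ on }B_{k-1}(u_{\rm lo}(t)),\qquad y(t-(k-1)h)\ge\tfrac34\ \text{ on }B_{k-1}(u_{\rm hi}(t)).
\end{equation}
After a time shift by $(k-1)h$, the tokens on $J$ thus form a play. By Proposition \ref{plays}, $J$ cannot contain exactly $M$ jumps. So the whole of $[t_*,t_f-\tau)$ has fewer than $M$ jumps, and \eqref{token} and \eqref{quarter} hold throughout it. It contains an interval $I=[t_1,t_1+\ell)$ on which neither token moves, with
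\[
\ell\ge(C_0\eps^{-\lambda}-\tau-t_*)/M.
\]
Every vertex has an in-neighbor, so \eqref{stay} implies $\eps\lfloor\ell/T\rfloor\le Q$. For $\lambda=1$ and $C_0$ large, this is a contradiction. This proves the first assertion.

Now consider $\G_{2,0}$, with $\lambda=1/2$. Its vertices other than relays are of two kinds. Testers and vertices of clock $+$ listen to both spare cells. Cells, checkers and vertices of clock $-$ listen to $q_*$ and to at least one of $q_0,q_1$. The balls of the tokens are disjoint, so on $I$ there is one token of each kind. Replacing $y$ by $1-y$ if necessary, assume that $i:=u_{\rm lo}$ is of the first kind. Then, for some $a$, the spare cell $o:=o_a$ satisfies
\[
o\in\Nb_i,\qquad\Nb_o=\{q_a,q_*\}\subset B_1(u_{\rm hi}).
\]
Put $m:=\lceil\eps^{-1/2}\rceil$ and $t_2:=t_1+2mT+\tau$. For large $C_0$ we have $t_2+h\in I$. By \eqref{quarter}, both in-neighbors of $o$ have values at least $3/4$ on $[t_1-\tau,t_2]$. Hence \eqref{duh} gives
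\[
y_o(t)\ge\tfrac34(1-e^{-m\eps})\ge\tfrac38\sqrt\eps\qquad\text{for }t_1+mT\le t\le t_2.
\]
Apply \eqref{duh} to $i$ on $[t_2-mT,t_2]$. Using \eqref{stay}, we find
\[
y_i(t_2)\ge e^{-Q}\cdot m\eps\cdot\tfrac38\sqrt\eps\ge\tfrac38e^{-Q}\eps.
\]
For small $c_0$, this contradicts \eqref{token}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{hard}]
If $\beta\le1/2$, put $k:=\lfloor1/\beta\rfloor\ge2$ and fix $L\ge k$ with $k+1-k/L>1/\beta$. For a negative instance, $\G_{k,L}$ guarantees consensus at exponent $\beta$, by Proposition \ref{no} and Lemma \ref{type}, since $\beta k\le1$. For a positive instance it does not, by Propositions \ref{yes} and \ref{fail}.

If $1/2<\beta\le2/3$, use $\G_{2,0}$. For a negative instance consensus is guaranteed, since $\frac32\beta\le1$. For a positive instance it is not, as we see by taking $H\in(1/\beta,2)$.

In both cases $k$ and $L$ depend only on $\beta$. The theorem follows from Lemma \ref{source}, because PSPACE is closed under complementation.
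\end{proof}

\begin{oss}[Critical exponents]
For a rooted digraph, let $\beta^*$ be the supremum of the exponents at which it guarantees consensus. By Theorem \ref{criterion}, $\beta^*$ never lies in $(2/3,1)$. This gap cannot be widened. Indeed, $\G_{2,0}$ violates (S) at the pair $(+,1),(-,1)$, so it has $\beta^*=2/3$ for every negative instance. For positive instances it has $\beta^*=1/2$, the value ensured by \cite{CCP2}.
\end{oss}

\begin{oss}
Let $0<\beta\le2/3$. Unless $\mathrm{NP}=\mathrm{PSPACE}$, neither the guarantee of consensus nor its failure always has a certificate of polynomial size that can be verified in polynomial time. We have proved hardness only, and do not claim that the problem belongs to PSPACE.
\end{oss}

\section{The second-order alignment model}\label{second}

We now consider positions and velocities $x_i,v_i\in\R^d$ satisfying
\begin{equation}\label{cs}
\dot x_i(t)=v_i(t),\qquad\dot v_i(t)=\sum_{j\in\Nb_i}b_{ij}(t)\big(v_j(t-\tau_{ij}(t))-v_i(t)\big),
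\end{equation}
with continuous initial data and with delays as before. The rates are given by \eqref{rates} with $\psi(x,x')=\tilde\psi(|x-x'|)$. We fix the dimension $d\ge1$ and a bounded continuous function $\tilde\psi$ such that, for some $\eta\ge0$,
\begin{equation}\label{tail}
\tilde\psi(r)\ge(1+r)^{-\eta}\qquad\text{for all }r\ge0.
\end{equation}

\begin{defn}[Flocking]
A solution of \eqref{cs} \emph{flocks} if $\max_{i,j}|x_i(t)-x_j(t)|$ is bounded and $\max_{i,j}|v_i(t)-v_j(t)|\to0$. The digraph \emph{guarantees flocking at exponent $\beta$} if every solution flocks, for all bounded continuous delays and all $\beta$-admissible weights.
\end{defn}

\begin{thm}\label{flock}
If $\G$ satisfies {\rm(S)} and $\beta+\eta<1$, then $\G$ guarantees flocking at exponent $\beta$.

Moreover, let $\beta\in(0,1)$ be neither $2/3$ nor the reciprocal of an integer. There is $\eta_0>0$, depending only on $\beta$, such that the following holds whenever $\eta<\eta_0$.
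\begin{enumerate}
\item If $\beta>2/3$, a digraph guarantees flocking at exponent $\beta$ if and only if it satisfies {\rm(S)}.
\item If $\beta<2/3$, it is $\mathrm{PSPACE}$-hard to decide whether a given strongly connected digraph guarantees flocking at exponent $\beta$.
\end{enumerate}
\end{thm}

\subsection{Proof of the flocking result}

\begin{lem}\label{cs1}
If $\G$ has type $(\lambda,\mu)$ and $(\lambda+\mu)(\beta+\eta)<1$, then it guarantees flocking at exponent $\beta$.
\end{lem}

\begin{proof}
Each coordinate of the velocities solves \eqref{lin}. So the velocities are bounded, and $|x_i(t)-x_j(t-\tau_{ij}(t))|\le C(1+t)$. By \eqref{PE} and \eqref{tail}, Lemma \ref{type} applies with $\beta'=\beta+\eta$. The velocity diameter therefore tends to zero and is integrable, and its integrability bounds the relative positions.
\end{proof}

\begin{lem}\label{cs2}
Under the assumptions of Proposition \ref{fail}, if $\eta<\delta$, then $\G$ does not guarantee flocking at exponent $\beta$.
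\end{lem}

\begin{proof}
Take $y$ and $b_{ij}$ from that proposition, with $t_0\ge1$, and a unit vector $\mathbf e$. Put
\[
v_i:=y_i\mathbf e,\qquad x_i(t):=\int_0^tv_i,\qquad\alpha_{ij}:=\frac{(N-1)b_{ij}}{\tilde\psi(|x_i-x_j|)}.
\]
This is a solution of \eqref{cs} without delays, and its velocities do not align. Since $|x_i(t)-x_j(t)|\le t$, \eqref{raterange} and \eqref{tail} give
\[
K^{-1}(t_0+t)^{-\beta}\le\alpha_{ij}(t)\le4N(t_0+t)^{\eta-\delta}.
\]
For large $t_0$, the weights are $\beta$-admissible.
\end{proof}

\begin{proof}[Proof of Theorem \ref{flock}]
A digraph satisfying (S) has type $(0,1)$, so Lemma \ref{cs1} gives the first assertion.

For the others, put $\kappa:=1$ if $\beta>2/3$, $\kappa:=3/2$ if $1/2<\beta<2/3$, and $\kappa:=\lfloor1/\beta\rfloor$ if $\beta<1/2$. Our assumptions give $\kappa\beta<1$. In the proofs of Theorems \ref{criterion} and \ref{hard}, each digraph under consideration was shown to have one of two properties. Either it has a type with $\lambda+\mu=\kappa$, or it has a renewable profile with $\beta(H+1-\theta)>1$. There $H$ and $\theta$ depend only on $\beta$, so $\delta$ can be chosen in terms of $\beta$ alone. Take $\eta_0:=\min\{\delta,1/\kappa-\beta\}$. By Lemmas \ref{cs1} and \ref{cs2}, for $\eta<\eta_0$ these digraphs guarantee flocking exactly when they guarantee consensus.
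\end{proof}

\begin{oss}
The constant $1$ in the condition $\beta+\eta<1$ cannot be increased on any digraph. Let $\tilde\psi(r)=(1+r)^{-\eta}$ and $\beta+\eta>1$. Take zero delays, $x_i(0)=0$, $v_i(0)=i\mathbf e$ for $i=1,\dots,N$, and $\alpha_{ij}=c(1+t)^{-\beta}$. As long as no velocity has changed by more than $1/4$, all mutual distances are at least $t/2$. The change of each velocity is then at most $cN\int_0^\infty(1+t)^{-\beta}(1+t/2)^{-\eta}\,dt$, which is less than $1/4$ for small $c$. So the velocities never align.
\end{oss}

\end{document}
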